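# Minimax Rates for Additive Models with Homogeneous Components and Linearly Linked Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the regressors have a joint density, the known rate for estimating a homogeneous additive component does not involve its degree. We show how this changes when one block of regressors is a regime-dependent linear function of the other. The two components are Hölder smooth and share a known degree. One link matrix is the identity, and the others are invertible and map the design cone into its interior. We find the exact pointwise minimax rate, at almost every point, in two settings. With two regimes it is an explicit function of the degree and the spectrum of the link. With more regimes it is determined by a pressure function for products of the links, provided their images are disjoint and a conformality condition holds (this condition is automatic for two inputs). Both settings have four phases: the usual rate, a logarithmic loss, a polynomial loss, and failure of identification. For $d$ inputs, the upper bounds need either a known design density or smoothness above $(d-1)/2$.

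## 1 Introduction

Economic theory seldom supplies a functional form, but it often supplies homogeneity. A homogeneous function of $d$ variables is determined by a function of $d-1$ ratios, and Tripathi and Kim (2003) used this to speed up nonparametric regression. Härdle, Kim and Tripathi (2000) carried the idea over to additive models. For a twice differentiable component with $d$ arguments they obtain, under bandwidth conditions, the rate $n^{-2/(d+3)}$. We call this the oracle rate, because it could not be improved even if the other component were known. They also note that homogeneity makes the usual centering of the components unnecessary. Their theory requires a joint density for all the regressors.

We ask how far these conclusions extend without that density. Our model is
$$y=f_1(X)+f_2(Z)+\varepsilon,\qquad X=A_JZ, \tag{1.1}$$
where $X,Z\in\mathbb R^d$, the regime $J\in\{0,\dots,m\}$ is observed, $A_0=I$, and both components are homogeneous of known degree $\alpha$. Equal degrees are the delicate case, since components of different degrees can be told apart along a ray.

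For an example, let $y$ be the total cost of a firm with two plants, and let $X$ and $Z$ be their input prices. In regime 0 the plants pay the same prices. In regime $j$ the prices at one plant pass through to the other by the matrix $A_j$. Both cost functions have degree one, and $(X,Z)$ lies on finitely many $d$-dimensional subspaces of $\mathbb R^{2d}$.

In this model the degree enters the exponent of the minimax rate. Take two regimes and smoothness $\beta$. Suppose $A_1$ is invertible and diagonalizable and maps the design cone into its interior. Let $\lambda_1,\lambda_2$ be its two eigenvalues of largest modulus, and put
$$\kappa=\frac{\alpha\log\lambda_1}{\log(\lambda_1/|\lambda_2|)}. \tag{1.2}$$
At almost every point the oracle rate is attainable exactly when $\kappa<0$. For $0<\kappa<\beta$ the minimax rate is $n^{-(\beta-\kappa)/(2\beta+d-1)}$, and for $\kappa\ge\beta$ the component is not identified. With more regimes, under separation and conformality conditions, the exponent comes from an equation involving all products of the $A_j$.

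Oracle rates for additive models go back to Stone (1985). Later work covers varying coefficients (Lee, Mammen and Park, 2012) and unknown dependent designs of growing dimension (Ferrere, Gamboa and Loubes, 2026), again with joint densities for the arguments. The general theory of Wahl (2014) needs no density, but it needs a positive angle between the two component spaces in $L^2$. Our results include designs in which these spaces have an infinite-dimensional intersection and the oracle rate is nevertheless attained. We know of no earlier minimax rates for (1.1).

Several ingredients are borrowed. Identification by iterating a map towards a fixed point appears in Elbers and Ridder (1982), Torgovitsky (2015), and D'Haultfœuille and Février (2015). That smoothness at the fixed point decides uniqueness in a linear functional equation is classical; see Kuczma (1968). We pass from risks to a modulus of continuity as in Donoho and Liu (1991) and Donoho (1994). Our contribution is to compute that modulus. For this we use Gibbs measures (Bowen, 1975; Feng and Lau, 2002), flows on trees (Lyons, 1990), and a Cramér-type change of measure, as in Kesten (1973).

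Section 2 rewrites the model and describes the estimator. Section 3 states the rates, and Section 4 works out examples. The proofs are in the Appendix.

## 2 Estimation

### 2.1 Numeraire Form and Identification

Let $p=d-1\ge1$ and $V=(Z_1/Z_d,\dots,Z_p/Z_d)$. Let $\Omega\subset\mathbb R^p$ be the support of $V$, and call $\mathcal C=\{t(v,1):t>0,\ v\in\Omega\}$ the design cone. Put $g_i(v)=f_i(v,1)$, so that estimating $f_1(x)$ amounts to estimating $g_1(u)$ at $u=(x_1/x_d,\dots,x_p/x_d)$.

Define an affine function $\ell_j$, a projective map $\phi_j$, and two operators by
$$A_j(v,1)=\ell_j(v)\,(\phi_j(v),1),\qquad T_jg=\ell_j^{\alpha}\cdot(g\circ\phi_j),\qquad \Delta_jg=T_jg-g.$$
In regime $j$, the regression of $y/Z_d^\alpha$ on $V$ is $\mu_j=T_jg_1+g_2$. Subtracting regime 0 removes the second component:
$$\mu_j-\mu_0=\Delta_jg_1,\qquad j=1,\dots,m. \tag{2.1}$$
We write $\|\cdot\|_H$ for the norm of $L^2(H)$ and omit $H$ when $H=\Omega$. We also write $\|\Delta g\|^2=\sum_{j=1}^m\|\Delta_jg\|^2$.

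Let $\mathcal N$ be the space of real analytic functions $G$ on $\Omega$ with $\Delta G=0$. No data can distinguish $(g_1,g_2)$ from $(g_1+G,g_2-G)$. Under the conditions below, Lemma 1 shows that $\mathcal N$ has finite dimension. It is $\{0\}$ unless the eigenvalues of $A_1$ satisfy
$$\lambda_1^\alpha\prod_{i=2}^d(\lambda_i/\lambda_1)^{n_i}=1\quad\text{for some integers }n_i\ge0. \tag{2.2}$$
To include such cases, notably $\alpha=0$, fix a ball $B$ in the open set
$$D=\operatorname{int}\Omega\setminus\bigcup_{j=1}^m\phi_j(\Omega).$$
Let $\Pi g$ be the element of $\mathcal N$ nearest to $g$ in $L^2(B)$. We normalize $g_1$ by $\Pi g_1=0$. This is no restriction when (2.2) fails.

For $\beta>0$ let $b=\lceil\beta\rceil-1$. The Hölder norm $|g|_\beta$ is the largest supremum on $\Omega$ of a derivative of order at most $b$, plus the largest $(\beta-b)$-Hölder constant of a derivative of order $b$. Set
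$$\mathcal G=\{g:\ |g|_\beta\le1,\ \Pi g=0\}.$$

### 2.2 Two-Step Procedure

The first step gives undersmoothed pilot fits. Cover $\Omega$ by a grid of cubes $I$ of side $h=n^{-1/(2\beta)}$. For each $I$ choose a cube $I'\subset\Omega$ of the same size within distance $O(h)$. On $I$, let $\hat\mu_j$ be the least squares polynomial of degree $b$ fitted to the responses $y_i/Z_{di}^\alpha$ with $J_i=j$ and $V_i\in I'$.

The second step integrates the pilots. Choose $\psi=(\psi_1,\dots,\psi_m)\in L^2(\Omega)^m$ to minimize the convex criterion
$$\sup_{g\in\mathcal G}\Big|g(u)-\sum_{j=1}^m\int\psi_j\,\Delta_jg\Big|+n^{-1/2}\|\psi\|. \tag{2.3}$$
With $\psi_0=-\sum_{j\ge1}\psi_j$, the estimator is
$$\hat g_1(u)=\sum_{j=0}^m\int\psi_j\,\hat\mu_j. \tag{2.4}$$
We truncate it to $[-1,1]$, and set it to zero if some fit is not unique. If the density $\pi$ of $(V,J)$ is known, the first step can be skipped:
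$$\tilde g_1(u)=\frac1n\sum_{i=1}^n\frac{\psi_{J_i}(V_i)\,y_i}{\pi(V_i,J_i)\,Z_{di}^\alpha}. \tag{2.5}$$

## 3 Asymptotic Theory

We work under the following conditions.

**A1.** The observations $(y_i,Z_i,J_i)$, $i\le n$, are iid from (1.1), with $E(\varepsilon|Z,J)=0$ and $E(\varepsilon^2|Z,J)\le\sigma^2$ for a fixed $\sigma>0$.

**A2.** $\Omega$ is compact and convex with nonempty interior, and $Z_d$ lies in a compact subset of $(0,\infty)$. The density $\pi$ is bounded above and away from zero on $\Omega\times\{0,\dots,m\}$.

**A3.** $A_1,\dots,A_m$ are known and invertible, and they map $\mathcal C$ into its interior.

**A4.** $g_1\in\mathcal G$ and $|g_2|_\beta\le1$.

For a fixed law of $(Z,J)$, define
$$R_n(u)=\inf_{\hat g}\ \sup\ \big\{E(\hat g-g_1(u))^2\big\}^{1/2},$$
where the supremum is over the components and error laws allowed by A1 and A4. We say that $g_1(u)$ is *not identified* if two pairs satisfying A4 give the same law of the data and different values of $g_1(u)$. Then $R_n(u)$ stays bounded away from zero.

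Put $q_0=2+p/\beta$, so that the oracle rate is $n^{-1/q_0}=n^{-\beta/(2\beta+p)}$. Every rate below is attained by (2.5). If $\beta>p/2$ it is also attained by (2.4), which does not use $\pi$. Constants may depend on $u$ and on the quantities fixed in A1–A4.

We start with two regimes. By the Perron–Frobenius theorem, the eigenvalues of $A_1$ can be ordered so that $\lambda_1>|\lambda_2|\ge\dots\ge|\lambda_d|>0$. Let $N$ be the largest size of a Jordan block whose eigenvalue has modulus $|\lambda_2|$.

**Theorem 1.** *Let A1–A4 hold with $m=1$, and define $\kappa$ by (1.2). For every $u\in\Omega$ outside a certain hyperplane:*

*(i) if $\kappa<0$, then $R_n(u)\asymp n^{-1/q_0}$;*

*(ii) if $\kappa=0$, then $R_n(u)\asymp n^{-1/q_0}(\log n)^{1-1/q_0}$;*

*(iii) if $0<\kappa<\beta$, then $R_n(u)\asymp n^{-(\beta-\kappa)/(2\beta+p)}(\log n)^{\kappa(N-1)}$;*

*(iv) if $\kappa\ge\beta$, then $g_1(u)$ is not identified.*

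For cost functions this reads as follows.

**Corollary 2.** *In Theorem 1 let $\alpha=1$ and $\beta=2$. The rate $n^{-2/(d+3)}$ is attainable if and only if $\lambda_1<1$. Consistent estimation is possible if and only if $|\lambda_2|^2<\lambda_1$. Multiplying $A_1$ by a positive scalar, which changes no relative price within either block, produces every exponent in $(0,2/(d+3)]$.*

With several regimes, (2.1) can be iterated along any word $w=j_1\cdots j_k$ in the letters $1,\dots,m$. Write $|w|=k$ and $A_w=A_{j_k}\cdots A_{j_1}$, with $A_w=I$ for the empty word. Let $s_1\ge\dots\ge s_d$ denote singular values, and set
$$\rho_w=s_1(A_w)^\alpha,\qquad r_w=s_2(A_w)/s_1(A_w),\qquad \tau_w=\rho_wr_w^\beta.$$
Here $\rho_w$ measures how much $A_w$ magnifies a function of degree $\alpha$, and $r_w$ measures how much it contracts ratios. We need one more condition.

**A5.** (i) The sets $\phi_1(\Omega),\dots,\phi_m(\Omega)$ are pairwise disjoint. (ii) $\sup_ws_2(A_w)/s_d(A_w)<\infty$.

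Part (ii) is the conformality condition. It holds for all matrices when $d=2$, and in every dimension for the matrices of Corollary 4. Define the pressure
$$P(q)=\lim_{k\to\infty}\frac1k\log\sum_{|w|=k}a_w(q),\qquad a_w(q)=\rho_w^{-q}\,r_w^{\beta(q_0-q)}. \tag{3.1}$$

**Theorem 3.** *Under A1–A5 the limit (3.1) exists. For every $u$ in an open subset of $\Omega$ of full measure:*

*(i) if $P(q_0)>0$, then $R_n(u)\asymp n^{-1/q_0}$;*

*(ii) if $P(q_0)=0$, then $R_n(u)\asymp n^{-1/q_0}(\log n)^{1-1/q_0}$;*

*(iii) if $P(q_0)<0$ and $P(q)=0$ for some $q>q_0$, then this $q$ is unique and $R_n(u)\asymp n^{-1/q}$;*

*(iv) if $P<0$ on $[q_0,\infty)$, then $g_1(u)$ is not identified.*

So the oracle rate survives exactly when $\sum_{|w|=k}s_1(A_w)^{-\alpha q_0}$ grows exponentially in $k$.

The equation $P(q)=0$ has a simple origin. To hide a bump of height $\epsilon$ at $u$, one must copy it to each $\phi_j(u)$, then copy the copies, and so on. The copy labelled $w$ has Hölder norm of order $\epsilon/\tau_w$. Copying must therefore stop when $\tau_w$ first falls below $\epsilon$, and only the last copies show in the data. Their total squared norm is of order $\epsilon^q$. The upper bound shows that when $q>q_0$ no other perturbation hides better.

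If $\inf_w\rho_w>0$, unlimited copying gives an infinite-dimensional space of bounded functions $g$ with $\Delta g=0$ (Step 1 of the proof). The model is then unidentified in $L^2$, even after finitely many linear normalizations. Case (i) can still occur: for $\alpha=0$ we have $P(q_0)=\log m$, which is positive with three or more regimes.

The pressure is explicit when all prices other than the numeraire pass through at a common rate.

**Corollary 4.** *Let A1–A4 and A5(i) hold with*
$$A_j=c_j\begin{pmatrix}\theta_jI_p&\gamma_j\\0&1\end{pmatrix},\qquad c_j>0,\quad 0<\theta_j<1,\quad\gamma_j\in\mathbb R^p.$$
*Then Theorem 3 applies with $P(q)=\log\sum_jc_j^{-\alpha q}\theta_j^{\beta(q_0-q)}$.*

*Suppose also that $c_j=c$ and $\theta_j=\theta$ for all $j$. Put $\kappa=\alpha\log c/\log(1/\theta)$ and $d_*=\log m/\log(1/\theta)$. The four cases are then $\kappa<d_*/q_0$, $\kappa=d_*/q_0$, $d_*/q_0<\kappa<\beta$, and $\kappa\ge\beta$. In the third case*
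$$R_n(u)\asymp n^{-(\beta-\kappa)/(2\beta+p-d_*)}.$$

The number $d_*$ is the dimension of the self-similar set generated by the $\phi_j$. It plays the part that the dimension of a submanifold plays for the integral functionals of Chen and Gao (2025).

Each added regime contributes a positive term to the sum in Corollary 4. In case (iii) it therefore strictly improves the exponent, even if that regime and regime 0 alone would not identify $g_1$.

## 4 Application

### 4.1 Setup

We illustrate the theorems with two inputs, a material and labor, and take labor as the numeraire. Let $\beta=2$ and $\Omega=[1,5]$. The oracle rate is $n^{-2/5}$. Since $\beta>p/2$, the design density need not be known.

### 4.2 Results

Small differences between two regimes can decide the outcome. Let $\alpha=1$ and compare
$$A_1=\begin{pmatrix}0.95&0.45\\0&1.1\end{pmatrix}\qquad\text{with}\qquad A_1=\begin{pmatrix}1.05&0.15\\0&1.1\end{pmatrix}.$$
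The first has $\kappa\approx0.65$ and minimax exponent about $0.27$. For the second, $1.05^2>1.1$, so the cost functions are not identified. Imposing monotonicity and concavity does not change this. The lower bounds compare two pairs of components, and small multiples of both can be added to the Cobb–Douglas pair $g_1=g_2=\sqrt v/10$.

Table 1 shows the effect of the degree. It uses Corollary 4 with $c=2$, $\theta=1/4$, $\gamma_1=1$ and $\gamma_2=7/2$.

**Table 1: Minimax rates**

| Degree $\alpha$ | Two regimes | Three regimes |
|---|---|---|
| $<0$ | $n^{-2/5}$ | $n^{-2/5}$ |
| $0$ | $n^{-2/5}(\log n)^{3/5}$ | $n^{-2/5}$ |
| $2/5$ | $n^{-9/25}$ | $n^{-2/5}(\log n)^{3/5}$ |
| $1$ | $n^{-3/10}$ | $n^{-1/3}$ |
| $3$ | $n^{-1/10}$ | $n^{-1/9}$ |
| $\ge4$ | not identified | not identified |

Condition A5(i) cannot be dropped from Theorem 3. Take $\theta=1/2$, $\gamma_1=1$, $\gamma_2=2$ and $c^\alpha>1$. The interval $[2,4]$ is covered by its two images, so
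$$\sup_{[2,4]}|g|\le(c^\alpha-1)^{-1}\max_j\|\Delta_jg\|_\infty.$$
Every $u$ is carried into $[2,4]$ by some iterate of $\phi_1\circ\phi_2$. Inequality (A.3) and Lemma 2 below then give the oracle rate, however large $c^\alpha$ is.

## 5 Conclusion

For the linked designs studied here, we have determined exactly when a homogeneous additive component can be estimated at the oracle rate, and what replaces that rate otherwise. The answer depends on the degree of homogeneity and on the scale of the links. We have not classified three or more regimes outside A5. Nor have we settled the rate when the design density is unknown and $\beta\le(d-1)/2$.

## Appendix

Conditions A1–A4 hold throughout. Constants never depend on words, on $n$, or on the small parameters $\eta,\epsilon,\delta,h$. We fix a smooth $\zeta:\mathbb R^p\to[0,1]$ supported in the unit ball with $\zeta(0)=1$. The modulus of continuity is
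$$\omega_u(\eta)=\sup\{g(u):g\in\mathcal G,\ \|\Delta g\|\le\eta\}.$$
For small $\eta>0$ we write $\Lambda=\log(1/\eta)$.

We use two elementary facts. First, let $|F|_\beta\lesssim1$, $t,t'\in\Omega$ and $|t'-t|\le h\le1$. Then
$$|F(t)|\lesssim h^\beta+h^{-p/2}\|F\|_{\Omega\cap B(t,h)}, \tag{A.1}$$
$$|F(t')-F(t)|\lesssim(|t'-t|/h)^{\min(\beta,1)}\big(h^\beta+h^{-p/2}\|F\|\big). \tag{A.2}$$
Both follow from Taylor's formula at $t$ and the equivalence of norms on polynomials, because $\Omega\cap B(t,h)$ contains a ball of radius of order $h$. Taking $h=\eta^{2/(2\beta+p)}$ in (A.1) gives
$$\max_j\|\Delta_jg\|_\infty\lesssim\eta^{2/q_0}\qquad\text{if }g\in\mathcal G,\ \|\Delta g\|\le\eta. \tag{A.3}$$

Second, if countably many functions $F_i$ have pairwise disjoint supports, then
$$\Big|\sum_iF_i\Big|_\beta\le3\sup_i|F_i|_\beta. \tag{A.4}$$
For a finite sum, any two points involve at most two terms. The general case follows because Hölder balls are closed under pointwise limits.

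**Lemma 1.** (Perron Coordinates) *After a projective change of variable and multiplication of all functions by a fixed positive analytic function, $0$ is interior to $\Omega$ and*
$$T_1g(t)=\rho\,g(Mt),\qquad\rho=\lambda_1^\alpha,$$
*where $M$ is linear with eigenvalues $\lambda_i/\lambda_1$, $i\ge2$. The space $\mathcal N$ has finite dimension, and it is $\{0\}$ unless (2.2) holds.*

**Proof.** We use the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1). If a matrix maps the nonzero points of a closed, pointed, solid convex cone into its interior, then it has a simple, strictly dominant eigenvalue $\lambda_1>0$. The right eigenvector $x_*$ lies in the interior, and the left eigenvector $\ell_*$ is positive on the nonzero points of the cone.

Scale so that $\ell_*(x_*)=1$. Write $x=\ell_*(x)(x_*+t)$ with $t\in\ker\ell_*$, and represent a homogeneous $f$ by $t\mapsto f(x_*+t)$. This gives the stated form, with $M$ the restriction of $A_1/\lambda_1$ to $\ker\ell_*$.

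If $G\in\mathcal N$, each homogeneous term $G_l$ of its Taylor series at $0$ satisfies $G_l=\rho\,G_l\circ M$. On forms of degree $l$, the eigenvalues of this operator are the products in (2.2) with $\sum n_i=l$. For large $l$ they all have modulus below one. Both claims about $\mathcal N$ follow. ∎

**Lemma 2.** (Reduction to the Modulus)

*(i) There is $c_0>0$ such that, if $|g|_\beta\lesssim1$, $\|\Delta g\|\lesssim\eta$ and $\int_B|g|\le c_0g(u)$, then $\omega_u(\eta)\gtrsim g(u)$. The value $\eta=0$ is allowed.*

*(ii) $\omega_u(\eta)\gtrsim\eta^{2/q_0}$.*

*(iii) $R_n(u)\asymp\omega_u(n^{-1/2})$. This order is attained by (2.5), and by (2.4) if $\beta>p/2$. If $\omega_u(0)>0$, then $g_1(u)$ is not identified.*

**Proof.** (i) Since $\mathcal N$ has finite dimension, $|\Pi g|_\beta\lesssim\int_B|g|$. For small $c_0$ this gives $(g-\Pi g)(u)\ge g(u)/2$. A small fixed multiple of $g-\Pi g$ is admissible in the definition of $\omega_u(\eta)$.

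(ii) Apply (i) to $h^\beta\zeta((\cdot-u)/h)$ with $h=\eta^{2/(2\beta+p)}$.

(iii) Let $\eta=n^{-1/2}$ and $\omega=\omega_u(\eta)$. For $g\in\mathcal G$ with $\|\Delta g\|\le\eta$, compare the pairs $(0,0)$ and $(g,-g)$ under $N(0,\sigma^2)$ errors. The Kullback–Leibler divergence between the samples is $O(n\|\Delta g\|^2)=O(1)$, and it is zero if $\Delta g=0$. When the divergence is at most $C$, every test has an error probability of at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). This proves $R_n(u)\gtrsim\omega$ and the last claim.

For the upper bound, scaling shows that $g(u)\le\omega(1+\|\Delta g\|/\eta)$ for all $g\in\mathcal G$. Equivalently,
$$\sup_{g\in\mathcal G}\ \min_{\|\psi\|\le\omega/\eta}\{g(u)-\langle\psi,\Delta g\rangle\}\le\omega.$$
The expression is affine and continuous in each argument, both sets are convex, and the ball is weakly compact. The minimax theorem (Sion, 1958) lets us exchange the two operations. As $\mathcal G$ is symmetric, the minimum of (2.3) is at most $2\omega$.

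By (2.1), it remains to estimate $\sum_{j\ge0}\int\psi_j\mu_j$ with mean squared error $O(\|\psi\|^2/n)$. The estimator (2.5) is unbiased and has a variance of this order.

For (2.4), $nh^p$ is a positive power of $n$ when $\beta>p/2$. By Bernstein's inequality, outside an event of probability $O(1/n)$, all cell counts and all eigenvalues of the rescaled local Gram matrices are of order $nh^p$. Condition on such a design. The pilots have bias $O(h^\beta)=O(n^{-1/2})$ and weights $O(1/(nh^p))$, and each observation serves boundedly many cubes. Hence $\int\psi_j\hat\mu_j$ has bias $O(n^{-1/2}\|\psi_j\|)$ and variance at most a constant times
$$\sum_I\frac1{nh^p}\Big(\int_{I\cap\Omega}|\psi_j|\Big)^2\le\frac{\|\psi_j\|^2}n.$$
By truncation, the exceptional event adds $O(1/n)$ to the mean squared error. This is $O(\omega^2)$ by (ii). ∎

Define $\ell_w,\phi_w,T_w$ from $A_w$ as in Section 2.1. Then
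$$\phi_{ww'}=\phi_{w'}\circ\phi_w,\qquad\ell_{ww'}=\ell_w\cdot(\ell_{w'}\circ\phi_w),\qquad T_{wj}g-T_wg=T_w\Delta_jg. \tag{A.5}$$
For $F$ supported in $\operatorname{int}\Omega$, let $S_wF=(\ell_w^{-\alpha}F)\circ\phi_w^{-1}$ on $\phi_w(\Omega)$, and $S_wF=0$ elsewhere. Note that $a_w(2)=\rho_w^{-2}r_w^p$.

**Lemma 3.** (Bounded Distortion)

*(i) $\ell_w\asymp s_1(A_w)$ on $\Omega$, $\rho_{ww'}\asymp\rho_w\rho_{w'}$, and $\operatorname{diam}\phi_w(\Omega)\asymp r_w$.*

*(ii) For a small fixed $c>0$, let $\mathcal P$ consist of the functions $\ell^{\alpha-b}Q$, where $\ell$ is affine with $c\le\ell\le1$ on $\Omega$ and $Q$ is a polynomial of degree at most $b$. If $|g|_\beta\le1$, there is $G\in\mathcal P$ with $|T_wg-G|_\beta\lesssim\tau_w$.*

*(iii) Under A5(ii), $r_{ww'}\asymp r_wr_{w'}$ and $|\det\phi_w'|\asymp r_w^p$. Moreover,*
$$|S_wF|_\beta\lesssim|F|_\beta/\tau_w,\qquad\|S_wF\|^2\asymp a_w(2)\|F\|^2,\qquad\|T_wF\|_H^2\asymp\|F\|^2_{\phi_w(H)}/a_w(2).$$

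**Proof.** A linear form that is positive on $\mathcal C$ is comparable to its norm on any fixed compact subset of $\operatorname{int}\mathcal C$. For $w=jw'$, apply this to the last row of $A_{w'}$ and the set $A_j(\Omega\times\{1\})$. It follows that all values of $\ell_w$ on $\Omega$ are comparable. Since $|A_w(v,1)|\asymp\ell_w(v)$ and $\Omega\times\{1\}$ spans $\mathbb R^d$, they are comparable to $s_1(A_w)$. Then (A.5) gives the claim about $\rho_{ww'}$.

Fix $v_0\in\operatorname{int}\Omega$ and put $M_w=\phi_w'(v_0)$. Direct calculation gives
$$\phi_w(v)=\phi_w(v_0)+M_w\Psi_w(v),\qquad\Psi_w(v)=\frac{\ell_w(v_0)}{\ell_w(v)}(v-v_0). \tag{A.6}$$
The maps $\Psi_w$ and their inverses have derivatives of each order bounded uniformly in $w$. Thus $\|M_w\|\asymp\operatorname{diam}\phi_w(\Omega)\lesssim1$.

By (A.6), $A_w/\ell_w(v_0)$ is the composition of three linear maps, applied in this order:
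$$(v,1)\mapsto\big(v-v_0,\ \ell_w(v)/\ell_w(v_0)\big),\qquad\operatorname{diag}(M_w,1),\qquad(z,t)\mapsto(z+t\phi_w(v_0),t).$$
The first and last are uniformly bounded and have determinant one. Hence $s_{i+1}(A_w)/s_1(A_w)\asymp s_i(M_w)$ for $i\le p$. This completes (i).

For (ii), let $Q_0$ be the Taylor polynomial of $g$ of degree $b$ at $\phi_w(v_0)$, and take $G=T_wQ_0\in\mathcal P$. On $\phi_w(\Omega)$, the derivatives of $g-Q_0$ of order $i\le b$ are $O(r_w^{\beta-i})$, and those of order $b$ have bounded Hölder constants. So $z\mapsto(g-Q_0)(\phi_w(v_0)+M_wz)$ has Hölder norm $O(r_w^\beta)$ on $\Psi_w(\Omega)$. Composing with $\Psi_w$ and multiplying by $\ell_w^\alpha$ gives (ii).

Under A5(ii), all singular values of $M_w$, and hence of $\phi_w'(v)$, are comparable to $r_w$. Part (iii) follows from (A.6), the chain rule, and a change of variables. ∎

**Lemma 4.** (Smoothness of the Iterates) *Let $B^+=B\cup\bigcup_{j\ge1}\phi_j(B)$. For every $g\in\mathcal G$ and every word $w$,*
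$$|T_wg|_\beta\lesssim\tau_w+\|T_wg-g\|_{B^+}+\|\Delta g\|.$$

**Proof.** We claim that every $G\in\mathcal P$ satisfies
$$|G|_\beta\lesssim\sum_j\|\Delta_jG\|_B+\|\Pi G\|_B. \tag{A.7}$$
If the right side vanishes, analyticity gives $G\in\mathcal N$, and so $G=\Pi G=0$. The pairs $(\ell,Q)$ with $\|Q\|=1$ form a compact set. On this set the right side is continuous and positive, while the left side is bounded. This proves (A.7).

Take $G$ from Lemma 3(ii). The operators $\Delta_j$ and $\Pi$ are bounded from $L^2(B^+)$ to $L^2(B)$, and $\Pi g=0$. So (A.7) gives $|G|_\beta\lesssim\|G-g\|_{B^+}+\|\Delta g\|$. Replacing $G$ by $T_wg$ on both sides costs $O(\tau_w)$. ∎

For $0<\delta\le1$, let $\mathcal T_\delta$ be the set of words $w$ such that $\tau_{w'}\ge\delta$ for every prefix $w'$, including $w$ itself. It contains the empty word. Let $\partial\mathcal T_\delta$ consist of the words $wj\notin\mathcal T_\delta$ with $w\in\mathcal T_\delta$. Under A5(ii), Lemma 3 gives $\tau_w\asymp\delta$ on $\partial\mathcal T_\delta$.

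**Lemma 5.** (Pressure and First Passage) *Assume A5(ii). Then $P$ exists and is finite and convex, and $\sum_{|w|=k}a_w(q)\asymp e^{kP(q)}$ for each $q$.*

*Suppose $P(2)<0=P(q)$ with $q>2$. Then there are weights $\nu_w>0$ with $\nu_w=\sum_j\nu_{wj}$ such that*
$$\sum_{w\in\partial\mathcal T_\delta}\nu_w=1,\qquad\sum_{w\in\partial\mathcal T_\delta}a_w(2)\asymp\delta^{q-2},\qquad\sum_{w\in\mathcal T_\delta}\frac{\nu_w^2}{a_w(2)}\lesssim\delta^{2-q}. \tag{A.8}$$

**Proof.** Write $\Sigma_k=\sum_{|w|=k}a_w(q)$. Lemma 3 gives $a_{ww'}(q)\asymp a_w(q)a_{w'}(q)$, so $\log\Sigma_k$ is additive up to a bounded error. Fekete's lemma, applied in both directions, gives $\log\Sigma_k=kP(q)+O(1)$. Convexity follows from Hölder's inequality.

If $P(q)=0$, then $\Sigma_k\asymp1$. Along a diagonal subsequence of $k$, define
$$\nu_w=\lim\ \Sigma_k^{-1}\sum_{|w'|=k-|w|}a_{ww'}(q).$$
These are the prefix probabilities of a random infinite word, and
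$$\nu_w\asymp a_w(q)=a_w(2)\,\tau_w^{2-q}. \tag{A.9}$$
Since $P(2)<0$, the sum $\sum_wa_w(2)$ is finite. Therefore
$$\sum_{w:\,\tau_w\ge t}\nu_w<\infty\qquad\text{for each }t>0. \tag{A.10}$$
So the random word leaves $\mathcal T_\delta$ almost surely. This is the first claim in (A.8), and the second follows from (A.9).

For the third, let $\mathcal W_i=\{w:2^i\delta\le\tau_w<2^{i+1}\delta\}$. Write $w\in\mathcal W_i$ as $w'w''$, where $w'$ is its shortest prefix in $\mathcal W_i$. Then $\tau_{w''}\gtrsim1$ and $\nu_w\lesssim\nu_{w'}\nu_{w''}$. None of the possible $w'$ is a prefix of another, so their weights sum to at most one. By (A.10), $\sum_{\mathcal W_i}\nu_w\lesssim1$ uniformly in $i$ and $\delta$. By (A.9), the third sum in (A.8) is at most a constant times $\sum_{i\ge0}(2^i\delta)^{2-q}$. ∎

**Proof of Theorem 1 and Corollary 2.** By Lemma 2 it suffices to evaluate $\omega_u(\eta)$. We use the coordinates of Lemma 1, which change Hölder and Lebesgue norms by bounded factors.

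Put $\theta=|\lambda_2|/\lambda_1$ and $r_k=\|M^k\|$. Then $\rho=\theta^{-\kappa}$ and $r_k\asymp(k+1)^{N-1}\theta^k$. By Lemma 3(i), the word of length $k$ has $\tau_w\asymp\rho^kr_k^\beta$.

Let $\xi$ be the last coordinate functional, possibly complex, of a Jordan block of $M$ of size $N$ and modulus $\theta$. Then $|\xi(Mt)|=\theta|\xi(t)|$. We assume $\xi(u)\ne0$, which excludes a subset of a hyperplane. The Jordan form then gives $|M^ku|\asymp r_k$.

*Upper bounds.* Let $g\in\mathcal G$ with $\|\Delta g\|\le\eta$.

If $\kappa<0$, then $\rho<1$. By (A.3), $\|g\|_\infty\le\|\Delta g\|_\infty/(1-\rho)\lesssim\eta^{2/q_0}$.

If $0<\kappa<\beta$, telescoping gives $\|T_1^Kg-g\|_\infty\lesssim\rho^K\eta^{2/q_0}$. Lemma 4 then gives $\|g\|_\infty\lesssim\rho^K(r_K^\beta+\eta^{2/q_0})$. Choose $K$ with $r_K^{2\beta+p}\asymp\eta^2$. Then $K\asymp\Lambda$, and the bound is of order
$$\rho^Kr_K^\beta\asymp r_K^{\beta-\kappa}K^{\kappa(N-1)}\asymp\eta^{2(\beta-\kappa)/(2\beta+p)}\Lambda^{\kappa(N-1)}. \tag{A.11}$$

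If $\kappa=0$, then $\Delta g(0)=0$ and
$$g(t)-g(0)=-\sum_{k\ge0}\Delta g(t_k),\qquad t_k=M^kt.$$
Fix $\bar\theta<1$ and $C_1\ge1$ with $r_k\le C_1\bar\theta^k$. For small $h$, let $K=O(\log(1/h))$ be the first index with $|t_K|\le h/C_1$.

The balls $B(t_k,h)$, $k<K$, have bounded overlap. Indeed, if those with indices $k$ and $k+i<K$ meet, then $|t_k|\le|t_{k+i}|+2h\lesssim|t_{k+i}|\lesssim\bar\theta^i|t_k|$, so $i$ is bounded. Apply (A.1) and the Cauchy–Schwarz inequality to the terms with $k<K$. For the other terms $|t_k|\le\bar\theta^{k-K}h$, and we apply (A.2) at $0$. This gives, uniformly in $t$,
$$|g(t)-g(0)|\lesssim h^\beta\log(1/h)+h^{-p/2}\eta\sqrt{\log(1/h)}.$$
Here $\mathcal N$ contains a positive function, so $\Pi g=0$ forces $g$ to vanish somewhere. Taking $h^{2\beta+p}=\eta^2/\Lambda$ gives $\|g\|_\infty\lesssim\eta^{2/q_0}\Lambda^{1-1/q_0}$.

*Lower bounds.* Lemma 2(ii) covers $\kappa<0$.

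Let $0\le\kappa<\beta$. Put $h=cr_K$ with a small fixed $c>0$, and let $\zeta_i(t)=\zeta((t-M^iu)/h)$ for $0\le i\le K$. On the support of $\zeta_i$ we have $|t|\asymp r_i$. Hence these supports have bounded overlap, and $\zeta_i\circ M^k$ vanishes on $\Omega$ for $k>i+k_0$, where $k_0$ is a constant. The support of $\zeta_i\circ M^k$ lies in a slab of width $2h/r_k$, so
$$\int_\Omega\zeta_i\circ M^k\lesssim h/r_k. \tag{A.12}$$
The constants so far do not depend on $c$.

Let $F=\zeta_K$ if $\kappa>0$, and $F=\sum_{i\le K}\zeta_i$ if $\kappa=0$. Define
$$g=h^\beta\sum_{k\ge0}\rho^kF\circ M^k.$$
Then $\Delta g=-h^\beta F$. Only terms with $k\le K+k_0$ occur, and for them $|F\circ M^k|_\beta\lesssim(r_k/h)^\beta$. Since $\kappa<\beta$, we get $|g|_\beta\lesssim\sum_k\rho^kr_k^\beta\lesssim1$.

If $\kappa>0$, then $g(u)\ge h^\beta\rho^K$ and $\|\Delta g\|^2\lesssim h^{2\beta+p}$. By (A.12), $\int|g|\le Cc\,h^\beta\rho^K$ with $C$ independent of $c$. For small $c$ and $r_K^{2\beta+p}\asymp\eta^2$, Lemma 2(i) gives a lower bound matching (A.11).

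If $\kappa=0$, then $g(u)\ge Kh^\beta$ and $\|\Delta g\|^2\lesssim Kh^{2\beta+p}$. By (A.12),
$$\int|g|\lesssim h^\beta\sum_{i\le K}\ \sum_{k\le i+k_0}h/r_k\lesssim h^\beta.$$
Choose $K$ with $Kr_K^{2\beta+p}\asymp\eta^2$. Lemma 2(i) gives $\omega_u(\eta)\gtrsim\eta^{2/q_0}\Lambda^{1-1/q_0}$.

Finally let $\kappa\ge\beta$. Take a smooth $F:\mathbb R\to[0,1]$ that equals one at $|\xi(u)|$ and is supported in a short interval around it. The function
$$g(t)=\sum_{k\in\mathbb Z}\rho^{-k}F(\theta^{-k}|\xi(t)|)$$
satisfies $\Delta g=0$ and $g(u)=1$. Its terms have disjoint supports, and they vanish on $\Omega$ for $k$ below a fixed integer. The others have Hölder norm $O(\theta^{k(\kappa-\beta)})=O(1)$. So $|g|_\beta<\infty$ by (A.4). As the interval shrinks, $\int|g|\to0$ by dominated convergence. Lemma 2(i) gives $\omega_u(0)>0$.

Setting $\eta=n^{-1/2}$ proves the theorem. For Corollary 2, note that when $\alpha=1$ the inequality $\kappa<2$ is equivalent to $|\lambda_2|^2<\lambda_1$. Rescaling $A_1$ leaves the denominator of (1.2) fixed and moves the numerator through all real values. ∎

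**Proof of Theorem 3 and Corollary 4.**

*Step 1: Reductions.* The sets $\phi_w(D)$ are pairwise disjoint. Indeed, suppose $\phi_w(t)=\phi_{w'}(t')$ with $t,t'\in D$. By A5(i) and injectivity we can cancel last letters until one word is empty. The definition of $D$ forces the other to be empty too. By Lemma 3(iii),
$$\sum_wr_w^p<\infty. \tag{A.13}$$

A point of $\Omega$ outside $\bigcup_w\phi_w(D\cup\partial\Omega)$ lies in $\bigcup_{|w|=k}\phi_w(\Omega)$ for every $k$. By (A.13) such points form a null set. So the open set $\bigcup_w\phi_w(D)$ has full measure, and we prove the theorem there.

For a fixed word $w$, and $g\in\mathcal G$ with $\|\Delta g\|\le\eta$, (A.3) and (A.5) give
$$\|T_wg-g\|_\infty\le C_w\,\eta^{2/q_0}. \tag{A.14}$$
With Lemma 2(ii), this shows that the moduli at $u$ and $\phi_w(u)$ have the same order. We may therefore assume $u\in D$. Fix a small $h_0$ such that the closed ball $B(u,h_0)$ lies in $D$. Put $h_i=2^{-i}h_0$ and $\zeta_i=\zeta((\cdot-u)/h_i)$.

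Suppose first that $\inf_w\rho_w=0$. Then the numbers $a_w(q_0)$ are unbounded, so $P(q_0)>0$ by Lemma 5. Some word has $\sup\ell_w^\alpha\le1/2$, and (A.14) gives $\|g\|_\infty\lesssim\eta^{2/q_0}$. This proves (i) in this case.

From now on let $\inf_w\rho_w>0$. Then $\sum_wa_w(2)<\infty$ by (A.13), so $P(2)<0$. For $F$ supported in $D$, A5(i) gives
$$T_jS_{wj}F=S_wF,\qquad T_jS_{w'}F=0\quad\text{if }w'\text{ does not end in }j. \tag{A.15}$$
Thus, for every smooth such $F$, the function $\sum_wS_wF$ is bounded, equals $F$ on $D$, and is annihilated by $\Delta$.

Suppose $P<0$ on $[q_0,\infty)$. Then $\inf_w\tau_w>0$. Otherwise, by Lemma 3, the powers $w^i$ of some word would satisfy $\tau_{w^i}\le2^{-i}$ and $r_{w^i}\ge c^i$ for some $c>0$. The numbers $a_{w^i}(q)=r_{w^i}^{2\beta+p}\tau_{w^i}^{-q}$ would then be unbounded for large $q$, contradicting Lemma 5. So $g=\sum_wS_w\zeta_0$ has finite Hölder norm, by Lemma 3(iii) and (A.4). It has $g(u)=1$ and $\int_B|g|=O(h_0^p)$. Lemma 2 proves (iv).

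In the remaining cases, convexity shows that $P$ has exactly one zero $q>2$, and that $P(q_0)$ has the sign of $q_0-q$. Lemma 5 applies with this $q$.

*Step 2: Lower bounds.* Let $\delta_i=2^{i\beta}\epsilon$ for $0\le i\le L$, where $\delta_L\le1$. Define
$$g=\epsilon\sum_{i=0}^L\ \sum_{w\in\mathcal T_{\delta_i}}S_w\zeta_i.$$
The part of $g$ supported in $\phi_w(D)$ has Hölder norm at most a constant times $\tau_w^{-1}\sum_{i:\delta_i\le\tau_w}\delta_i$, which is bounded. So $|g|_\beta\lesssim1$ by (A.4).

On $D$ only the empty word contributes. Hence $g(u)=(L+1)\epsilon$ and $\int_B|g|\le C\epsilon h_0^p$, with $C$ independent of $h_0$. By (A.15),
$$\Delta_jg=-\epsilon\sum_{i=0}^L\ \sum_{w:\,wj\in\partial\mathcal T_{\delta_i}}S_w\zeta_i.$$
A given $wj$ occurs for boundedly many $i$, since it requires $\tau_{wj}\asymp\delta_i$. Different words give disjoint supports. By Lemma 3(iii) and (A.8),
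$$\|\Delta g\|^2\lesssim\epsilon^2\sum_{i=0}^L2^{-ip}\delta_i^{q-2}=\epsilon^q\sum_{i=0}^L2^{i\beta(q-q_0)}.$$

Now apply Lemma 2(i). If $q>q_0$, take $L=0$ and $\epsilon=\eta^{2/q}$, which gives $\omega_u(\eta)\gtrsim\eta^{2/q}$. If $q=q_0$, take $\epsilon=(\eta^2/\Lambda)^{1/q}$ and $L$ as large as allowed. Then $L\asymp\Lambda$, and $\omega_u(\eta)\gtrsim\eta^{2/q}\Lambda^{1-1/q}$. If $q<q_0$, use Lemma 2(ii).

*Step 3: A smooth approximation.* Let $g\in\mathcal G$ with $\|\Delta g\|\le\eta$. Define a measure on $\Omega$ by
$$\mathcal E(H)=\sum_w\sum_j\|\Delta_jg\|^2_{\phi_w(H)}.$$
Disjointness gives $\mathcal E(D)\le\eta^2$. Also $\mathcal E(B^+)\le2\mathcal E(B)\le2\eta^2$.

Telescope each $T_wg-g$ by (A.5). The boundary words with prefix $wj$ have total weight at most $\nu_{wj}$, so
$$\begin{aligned}\sum_{w\in\partial\mathcal T_\delta}\nu_w\|T_wg-g\|_H&\le\sum_{w\in\mathcal T_\delta}\sum_j\nu_{wj}\|T_w\Delta_jg\|_H\\&\lesssim\sum_{w\in\mathcal T_\delta}\frac{\nu_w}{a_w(2)^{1/2}}\sum_j\|\Delta_jg\|_{\phi_w(H)}\ \lesssim\ \delta^{1-q/2}\mathcal E(H)^{1/2}.\end{aligned}\tag{A.16}$$
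The last step uses the Cauchy–Schwarz inequality and (A.8).

Average Lemma 4 over $\partial\mathcal T_\delta$, and use (A.16) with $H=B^+$. This gives
$$\sum_{w\in\partial\mathcal T_\delta}\nu_w|T_wg|_\beta\lesssim\delta+\delta^{1-q/2}\eta.$$
Hence, whenever $\eta^{2/q}\le\delta\le1$, the function $g^\delta=\sum_{w\in\partial\mathcal T_\delta}\nu_wT_wg$ satisfies
$$|g^\delta|_\beta\lesssim\delta,\qquad\|g-g^\delta\|_H\lesssim\delta^{1-q/2}\mathcal E(H)^{1/2}. \tag{A.17}$$

*Step 4: Upper bounds.* Choose a bounded kernel $\chi$ on $\{1/2<|t|\le1\}$ with $\int\chi Q=Q(0)$ for all polynomials $Q$ of degree at most $b$. Put
$$I_iF=\int\chi(t)F(u+h_it)\,dt,\qquad H_i=\{t:h_i/2<|t-u|\le h_i\}.$$
Then $|I_iF-F(u)|\lesssim2^{-i\beta}|F|_\beta$ and $|I_iF|\lesssim2^{ip/2}\|F\|_{H_i}$. With $I_{-1}=0$,
$$g(u)=\sum_{i=0}^L(I_i-I_{i-1})g+O(2^{-L\beta}).$$

In the $i$th term write $g=g^{\delta_i}+(g-g^{\delta_i})$, for any $\delta_i\in[\eta^{2/q},1]$. Let $e_i^2=\mathcal E(H_i\cup H_{i-1})$, with $H_{-1}$ empty. The $H_i$ are disjoint subsets of $D$, so $\sum e_i^2\le2\eta^2$. By (A.17),
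$$|g(u)|\lesssim2^{-L\beta}+\sum_{i=0}^L\Big(2^{-i\beta}\delta_i+2^{ip/2}\delta_i^{1-q/2}e_i\Big). \tag{A.18}$$

If $q\ne q_0$, take $\delta_i=(2^{i\beta q_0}\eta^2)^{1/q}$, and let $L$ be the last index with $\delta_L\le1$. Then $2^{-L\beta}\asymp\eta^{2/q_0}$. The $i$th summand in (A.18) is at most a constant times
$$2^{-i\beta}\delta_i=\eta^{2/q}\,2^{i\beta(q_0/q-1)}.$$
For $q>q_0$ the first term dominates, and $|g(u)|\lesssim\eta^{2/q}$. For $q<q_0$ the last term dominates, and $|g(u)|\lesssim\eta^{2/q_0}$.

If $q=q_0$, take $\epsilon=(\eta^2/\Lambda)^{1/q}$ and $\delta_i=\max(2^{i\beta}\epsilon,\eta^{2/q})$. Let $L\asymp\Lambda$ be the last index with $2^{L\beta}\epsilon\le1$. Since $1-q/2=-p/(2\beta)$, (A.18) gives
$$|g(u)|\lesssim\Lambda\epsilon+\eta^{2/q}+\epsilon^{1-q/2}\sum_{i=0}^Le_i\lesssim\Lambda\epsilon+\epsilon^{1-q/2}\eta\sqrt\Lambda\asymp\eta^{2/q}\Lambda^{1-1/q}.$$
These bounds match those of Step 2, and Lemma 2(iii) completes the proof of the theorem.

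In Corollary 4, $\ell_w$ is the product of the $c_j$ along $w$, and $M_w$ is the product of the $\theta_j$ times the identity. The comparison of singular values in the proof of Lemma 3 gives A5(ii) and the formula for $P$. With common $c$ and $\theta$,
$$P(q)=\{d_*-\kappa q+\beta(q-q_0)\}\log(1/\theta),$$
and $d_*<p$ by (A.13). The four cases follow, and in the third the zero is $q=(2\beta+p-d_*)/(\beta-\kappa)$. ∎
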